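# Local Differential Privacy via Dynamic Quantization with Logarithmically Many Bits in Distributed Online Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn from data streams must exchange messages, which consume bandwidth and can expose their data. Zhang, Kui, Ma and Wu used stochastic rounding alone to obtain $(0,\delta^i)$-local differential privacy over an infinite horizon, together with almost sure convergence on a directed graph. Their method transmits at every time step. We obtain both guarantees while each agent sends only $O(\log t)$ bits in total up to time $t$. The error is almost surely $o(t^{-1/2}\log^\epsilon t)$ for any prescribed $\epsilon>0$. Only the global objective must be convex, and smoothness, bounded gradients and bounded level sets are not needed. For a known horizon $T$ and bounded gradients, $O(\log T)$ bits give the dimension-free minimax error of a centralized non-private learner, with $\delta^i=T^{-1/2+o(1)}$. For fixed dimension and network size, lower bounds show that this error, the order of the bit count and the privacy exponent are all optimal.

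## 1 Introduction

In distributed online stochastic optimization, $m$ agents minimize the average of their expected losses while data arrive one point at a time. Their messages can reveal individual records. Local differential privacy (LDP) limits this leakage without trusting any link or any other agent.

The usual way to obtain LDP is to inject noise. Exact convergence is then compatible with a finite privacy budget over an infinite horizon [4], [5]. For a fixed horizon and convex losses, optimal error rates are known in the server model [6], [7], using communication that grows polynomially with the sample size.

A stochastic quantizer can take the place of the noise. Wang and Başar [2] proved this for each iteration, and Liu, Kawano and Cao [3] studied dynamic quantizers in control systems. Our starting point is the work of Zhang, Kui, Ma and Wu [1]. Their Theorems 1 and 2 give almost sure convergence and infinite-horizon $(0,\delta^i)$-LDP. They assume smooth losses with bounded gradients and a convex global objective with bounded level sets. The local objectives may be nonconvex. Their Remark 2 reports $\|\nabla F\|^2=O(t^{\nu-1})$ with $\nu>1/2$, which bounds the objective error at a rate slower than $t^{-1/4}$. Each agent sends $\Omega(t)$ bits by time $t$.

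The closest result with few bits is due to Salgia, Pavlovic, Chi and Zhao [8]. Their private cutting-plane method has leading error $\tilde O(1/\sqrt{mT})$ and uses $\tilde O(d^2)$ bits in dimension $d$, where both bounds hide logarithms of $T$. It needs a known horizon and injected noise. It also assumes sub-Gaussian gradient noise with a $1/d$ share of the variance in every direction, so the bounded noise of [1] costs a further factor $\sqrt d$.

Logarithmic bit counts without privacy are known for smooth strongly convex objectives [9] and for noiseless problems with convex local pieces [11]–[13], following Tsitsiklis and Luo [10]. In the latter methods one agent can produce a valid cut alone. This fails in the setting of [1], where only the sum is convex.

In this paper we determine the order of communication in $t$ that this setting requires. The main contributions are as follows.

1) We strengthen Theorems 1 and 2 of [1] under weaker assumptions on the losses. Quantization alone gives any chosen $\delta^i$, the error is almost surely $o(t^{-1/2}\log^\epsilon t)$, and total communication is $O(\log t)$. No horizon or constant of the losses is needed as input.

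2) For a known horizon, we reach error $(1+o(1))\kappa R/\sqrt{mT}$ with $O(\log T)$ bits. Here $\kappa^2$ bounds the gradient variance and $R$ bounds the norm of a minimizer. For large $T$, this removes both the logarithmic factors and the factor $\sqrt d$ from the error of [8].

3) We give lower bounds on error, privacy and communication that match the second result in the sense stated in the abstract.

Several tools are borrowed. We use the center-of-gravity method [19] and compute separating hyperplanes from membership tests in the manner of Lee, Sidford and Vempala [14]. Modular quantization appears in [20], and refining precision during a bisection goes back to [10]. Hash errors are repaired by backtracking as in [15], [16], and shared randomness is removed by Newman's argument [17]. The new step is a convex search that needs only constant relative precision from each query and may be told merely that a value is out of range. Such queries can be answered from short hashes of privately rounded values.

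**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|v\|_H^2=v^THv$, and $\mathbf e_k$ is the $k$th basis vector. $\mathbb B_R$ is the centered ball of radius $R$, and $\mathbb B=\mathbb B_1$. TV is total variation distance, and $C$ denotes absolute constants. We put $n=d+1$ and abbreviate almost surely by a.s.

## 2 Problem Formulation and Preliminaries

### 2.1 Distributed Online Stochastic Optimization

Agent $i\in[m]$, with $m\ge2$, receives a data-point $x^i_k\sim\Phi^i$ at each time $k$. The goal is to solve
$$\min_{\theta\in\mathbb R^d}F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\mathbb E\,l_i(\theta,x^i).$$
After subtracting $l_i(0,x)$, we may suppose that $l_i(0,x)=0$.

**Assumption 1.** $F$ is convex and attains its minimum $F^*$ at some $\theta^*$.

**Assumption 2.** The vectors $(x^1_k,\dots,x^m_k)$ are i.i.d. in $k$. The quantity $\sigma(R)^2=\max_i\sup_{\|\theta\|\le R}\mathbb E\,l_i(\theta,x^i)^2$ is bounded by a polynomial in $R$.

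The gradient bound of [1] implies this moment bound. The next assumption is used only for a known horizon.

**Assumption 3.** Different agents have independent streams, and the losses are differentiable in $\theta$. For known $d_l,\kappa,R>0$, we have $\|\nabla l_i\|\le d_l$, $\mathbb E\|\nabla l_i(\theta,x^i)-\nabla f_i(\theta)\|^2\le\kappa^2$ and $\|\theta^*\|\le R$.

Let $B(t)$ be the worst-case number of bits that an agent emits up to time $t$. A message sent to several neighbors counts once. The times and lengths of messages must be determined by earlier messages, so silence carries no information.

*Isotropic coordinates* for a convex body are affine coordinates in which its uniform distribution has mean zero and identity covariance. All agents make the same canonical choice of them.

**Lemma 1** ([18, Theorem 4.1], [19, Theorem 3]). In isotropic coordinates, a convex body $K\subset\mathbb R^n$ satisfies $\mathbb B\subset K\subset(n+1)\mathbb B$. If $\|v\|=1$ and $c\ge0$, the halfspace $\{p:\langle v,p\rangle\le c\}$ contains at most a fraction $1-1/e+c$ of its volume.

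### 2.2 Local Differential Privacy

The adversary of agent $i$ sees every message ever sent, together with the data and random choices of all other agents.

**Definition 1 (Adjacency).** Two streams of agent $i$ are adjacent if they differ in one data-point.

**Definition 2 (LDP).** An algorithm is $(\varepsilon^i,\delta^i)$-LDP for agent $i$ if
$$\mathbb P(\text{view}\in\mathcal S)\le e^{\varepsilon^i}\,\mathbb P'(\text{view}\in\mathcal S)+\delta^i$$
for all measurable $\mathcal S$, all adjacent streams of agent $i$, and all fixed streams of the others.

The case $\varepsilon^i=0$ is the notion of [1], applied to the entire interaction.

### 2.3 Dynamic Stochastic Quantizer

For a stepsize $\Delta>0$, let $Q_\Delta(v)=\lfloor v/\Delta+\Upsilon\rfloor$, where $\Upsilon$ is private, fresh and uniform on $[0,1)$. Then $\Delta Q_\Delta$ is the quantizer of [1]. It is unbiased and its error is less than $\Delta$.

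**Lemma 2** (cf. [1, Lemma 6]). $\mathrm{TV}(Q_\Delta(v),Q_\Delta(v'))\le|v-v'|/\Delta$.

**Proof.** Use the same $\Upsilon$ for both inputs. The outputs differ only if an integer lies between $v/\Delta+\Upsilon$ and $v'/\Delta+\Upsilon$. ∎

## 3 Locally Differentially Private Algorithms with Logarithmic Communication

**Assumption 4.** The directed communication graph is strongly connected. Each agent knows $m$, its index and its in-neighbors.

**Remark 1.** Under Assumption 4 of [1], the union of the two graphs used there is strongly connected. Our agents first flood their neighbor lists, using $m$ steps and $O(m^3)$ bits each. They then fix a root, a spanning tree directed toward it, and one directed away from it. The root is not trusted with any data.

We first describe the search. For $p=(\theta,y)\in\mathbb R^n$, put $\varphi(p)=y-F(\theta)$. A *query* is a point $p$ with a scale $s>0$. A *valid answer* is either a number within $s/4$ of $\varphi(p)$ or the symbol FAR, which is permitted only when $|\varphi(p)|>s$. Given $R$, define
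$$E_u=\{(\theta,y):\|\theta\|\le R,\ F(\theta)\le y\le u\}.$$

**Lemma 3.** There are $\rho,\mu\in(0,1)$ and an integer $J$ with $32\le J=O(n\log n)$, all depending only on $n$, and a search procedure with inputs $R,V_0$, as follows.

Each iteration consumes exactly $J$ *entries*: the binary digits of a random draw, then answers to queries, then blanks. The state between iterations consists of a convex body $K\subset\mathbb B_R\times[-V_0,3V_0]$, a level $u\in[-V_0,3V_0]$ and an anchor $a\in\mathbb R^n$. For arbitrary answers, all query points lie in $\mathbb B_R\times[-11V_0,11V_0]$.

Suppose that $\|\theta^*\|\le R$, that $|F|\le V_0$ on $\mathbb B_R$, and that all answers are valid. Call $G=u-F^*$ the *gap*. Then:

(i) $a+\rho(K-K)\subset E_u\subset K$, and $G$ is nonincreasing and at most $4V_0$.

(ii) Every query has scale at least $\mu G$.

(iii) Each state determines a set of *unlucky* draws of probability at most $1/(32J)$. Any other draw makes the iteration end with a *cut* of $K$.

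(iv) Across any stretch of iterations with $k$ cuts, the gap is multiplied by at most $\rho^{-1}(3/4)^{k/n}$.

**Proof.** See Appendix, Step I.

By (i), the $\theta$-part of the anchor has error at most $G$.

The agents answer queries through short sums. Let $P=1500m^2$. To *sketch* reals $v^1,\dots,v^m$, they add the integers $\lfloor Pv^i\rfloor$ modulo $P$ along the tree toward the root. If the result is $\Sigma$, a real $v$ *matches* when $v-\Sigma/P\in[0,m/P)+\mathbb Z$. The true sum $\sum_iv^i$ always matches. Every matching value is within $m/P$ of it modulo 1.

Fix $\epsilon\in(0,1]$ and set
$$\gamma=\frac1{512J(n+1/\epsilon)},\qquad b_r=\lceil e^{\gamma r}\rceil .$$
Round $r=1,2,\dots$ lasts $2b_r+3m$ time steps. It provides each agent with two disjoint batches of $b_r$ new data-points and leaves time for three passes through the trees. At most two runs of the following algorithm are active in a round, and each is assigned its own batch in advance.

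**Algorithm 1 (One run).**

*Parameters:* $R$, $V_0$, rounds $r_0<r\le r_0+N$, stepsize floors $q_r$ and clipping levels $c^i_r$.

*Initialization:* All agents hold an empty stack of entries. The root chooses an array of coefficients $(U_{r,k})$ uniformly from the list in Lemma 4 and broadcasts its index.

*Round $r$:*

a) Feed the stack to the search procedure to see which entry is due. Suppose it is the answer to a query $((\theta,y),s)$, and put $\Delta=s/8$. If $\Delta<q_r$, the query is *postponed*. Otherwise agent $i$ clips its batch values $l_i(\theta,x)$ to $[-c^i_r,c^i_r]$, takes their mean $Y^i$, and computes $Z^i=Q_\Delta(y-Y^i)$.

b) Each numerical answer on the stack, at position $k\ge1$, is stored as an integer $w_k$. Agent $i$ remembers the integer $Z^i_k$ it computed for that entry. Sketch the numbers $\sum_kU_{r,k}Z^i_k$. If a query was made, also sketch the numbers $U_{r,0}Z^i$.

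c) If $\sum_kU_{r,k}w_k$ does not match the first sketch, the root broadcasts POP and the top entry is removed. Otherwise, unless the query was postponed, the root broadcasts the next entry and everyone pushes it:

- For a query, the entry is the least integer $w\in[-10m,10m]$ such that $U_{r,0}w$ matches the second sketch. It represents the answer $\Delta w/m$. If there is no such integer, the entry is FAR.
- Otherwise the entry is a digit or a blank. The root samples the whole draw afresh when it pushes the first digit of an iteration.

Write $Z=\sum_iZ^i$ and $Z_k=\sum_iZ^i_k$. A round has an *accident* if the first sketch is matched although some $w_k\ne Z_k$, or if a candidate $w\ne Z$ matches the second.

**Lemma 4.** There is a list of $2^{O(N\log m)}$ arrays, depending only on $m$ and $N$, with the following property. In any run in which always $|Z^i|\le20e^N$, any given $k$ consecutive rounds contain more than $k/16$ accidents with probability at most $e^{-k/512}+N^{-4}$.

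**Proof.** See Appendix, Step II.

The *$\ell$-delayed state* after round $r$ is the search state obtained from those current stack entries that were pushed in round $r-\ell$ or earlier.

**Algorithm 2 (Infinite horizon).** Agent $i$ chooses any $\delta^i\in(0,1]$. For $j\ge1$, run $j$ occupies the rounds $2^j<r\le2^{j+2}$ and uses
$$R=j,\quad V_0=2^{\epsilon j/2},\quad q_r=r^{\epsilon/2}e^{-\gamma r/2},\quad c^i_r=\tfrac12\delta^i\sqrt{b_r}.$$
Initially $\theta^i_t=0$. At the end of a round $r\in(2^{j+1},2^{j+2}]$, each agent sets $\theta^i_t$ to the $\theta$-part of the anchor in the $\lceil32J\ln r\rceil$-delayed state of run $j$.

**Algorithm 3 (Known horizon $T$).**

*Parameters:* $\epsilon=1$, $\omega=\ln\ln T$, $W=\omega^2/\sqrt T$, $\tau=\omega^{-3}$, $L=\lceil\omega^{12}\rceil$ and $b=\lfloor(1-3/\omega)T/L\rfloor$.

a) Let $N$ be the number of rounds that end by time $T/\omega$. Perform one run with $r_0=0$, $V_0=c^i_r=d_lR$ and $q_r=\sqrt\omega\,e^{\gamma(N/2-r)}$. Let $(K,u,a)$ be its final $\lceil\ln\omega\rceil$-delayed state. The root broadcasts a uniformly random prime $P'\in[\ln^2T,2\ln^2T]$. From now on, integers $Z^i$ are added modulo $P'$, and the root broadcasts the residue $\bar Z$ of least absolute value.

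b) In isotropic coordinates, take all points $(\theta,y)$ of $K$ on the cubic lattice of mesh $\rho\tau/n$. For each, agent $i$ computes $Z^i=Q_{W/8}(u-Y^i)$. Here $Y^i$ is the mean of $l_i(\theta,\cdot)$ over one new batch of size $\lfloor T/\omega\rfloor$, shared by all these points. Accept $\theta$ if $|\bar Z|\le10m$.

Let $S_1$ be the convex hull of the accepted points. If it has empty interior, output $0$. Otherwise John's theorem gives $\theta_c$ and a positive definite $A$ with $\theta_c+A\mathbb B\subset S_1\subset\theta_c+dA\mathbb B$. Put $S=(1-\tau)S_1+\tau\theta_c$.

c) Let $H=\alpha I+\beta A^{-2}$, where $\alpha=(\kappa/R)\sqrt{L/(mb)}$ and $\beta=W\sqrt L/\tau$. Let $\vartheta_1$ be the point of $S$ of least norm. For $k=1,\dots,L$, agent $i$ computes its mean gradient $g^i$ at $\vartheta_k$ on $b$ new data-points and sets $Z^i=Q_W(Ag^i)$ coordinatewise. With $\tilde g=WA^{-1}\bar Z/m$, let $\vartheta_{k+1}$ be the $\|\cdot\|_H$-projection of $\vartheta_k-H^{-1}\tilde g$ onto $S$. All agents output $\theta_T=L^{-1}\sum_{k=1}^L\vartheta_k$.

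### 3.1 Convergence Analysis

**Theorem 1.** Under Assumptions 1, 2 and 4, Algorithm 2 has the following properties.

a) All agents hold the same iterate at all times, and
$$F(\theta^i_t)-F^*=o\big(t^{-1/2}(\ln t)^\epsilon\big)\quad\text{a.s.}$$
In particular, a.s. every accumulation point is optimal.

b) For all $t\ge2$,
$$B(t)\le C\,d\,(d+1/\epsilon)\ln(2d)\,\ln m\,\ln t+Cm^3 .$$

**Proof.** See Appendix, Steps III and IV.

**Theorem 2.** Let Assumptions 1–4 hold, fix $d,m,d_l,\kappa,R$, and let $T\to\infty$. For Algorithm 3 there is an event $\Omega_T$ of probability $1-o(1)$ such that
$$\mathbb E\big[(F(\theta_T)-F^*)\mathbf 1_{\Omega_T}\big]\le(1+o(1))\frac{\kappa R}{\sqrt{mT}} .$$
For large $T$, $B(T)\le Cd^2\ln(2d)\ln m\ln T$. The $o(1)$ terms are uniform over all problems with these parameters.

**Proof.** See Appendix, Step V.

**Remark 2.** The quantity $\kappa R/\sqrt{mT}$ is the noise term of centralized stochastic gradient descent on all $mT$ data-points. By Markov's inequality, our error is at most $c\kappa R/\sqrt{mT}$ with probability at least $1-1/c-o(1)$.

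### 3.2 Privacy Analysis

**Theorem 3.** The following statements hold for each agent $i$.

1) Algorithm 2 is $(0,\delta^i)$-LDP over the infinite horizon.

2) Suppose that, before rounding, agent $i$ adds Laplace noise of scale $1/\sqrt{b_r}$ to $Y^i$ and clips the result to $[-c^i_r,c^i_r]$. Then Algorithm 2 is $(\varepsilon^i,0)$-LDP with $\varepsilon^i=\delta^i$, and Theorem 1 still holds.

3) Under Assumption 3, Algorithm 3 is $(0,\delta_T)$-LDP with $\delta_T=T^{-1/2}(\ln\ln T)^{O(d)}$.

**Proof.** The messages of agent $i$ depend on its data only through its rounded integers. Each data-point belongs to at most one batch, and each batch is used at most once. For adjacent streams, the interaction before that use has the same law. Given this past and the integers computed from the batch, the entire future also has the same law. It therefore suffices to compare the conditional laws of those integers.

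1) One data-point changes $Y^i$ by at most
$$2c^i_r/b_r=\delta^i/\sqrt{b_r}\le\delta^iq_r\le\delta^i\Delta .$$
Now apply Lemma 2.

2) The same shift changes the Laplace density by a factor of at most $e^{\delta^i}$. Step IV covers convergence for this variant.

3) In stage a), $e^{\gamma N}=\Theta(T/\omega)$, so Lemma 2 gives the bound $2V_0/(b_rq_r)=O(T^{-1/2})$. In stage b), Lemma 1 bounds the number of lattice points by $O(\omega^{3n})$. Each contributes at most $16V_0/(W\lfloor T/\omega\rfloor)=O(T^{-1/2})$. In stage c), $\|A\|\le R$ because $S_1\subset\mathbb B_R$. Summing over coordinates gives $2\sqrt d\,Rd_l/(bW)=O(\omega^{10}T^{-1/2})$. ∎

**Remark 3.** An agent need not disclose $\delta^i$. Its value affects the time from which the rate of Theorem 1 applies, but neither the rate nor the bit count.

## 4 Lower Bounds

The arguments below are standard: two-point testing [21], coupling for total variation privacy [22], and counting [10]. We give them for smooth losses with bounded gradients and objectives with bounded level sets, so they also apply to the class in [1].

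**Theorem 4.** Let $d_l\ge\kappa$.

a) Every algorithm, even a centralized non-private one, has error at least $\kappa R/(20\sqrt{mT})$ with probability at least $1/3$ on some problem satisfying Assumptions 1–3.

b) If all agents are $(0,\delta)$-LDP and the output is a function of the messages, the same holds with error $\frac15\kappa R\min\{1,1/(3m\delta T)\}$.

c) Fix $\nu>0$. Suppose that on each problem satisfying Assumptions 1–3 with $R=d_l=1$, for all large $t$, each agent has error at most $t^{-\nu}$ with probability at least $1/2$. Then, for all large $t$,
$$B(t)\ge\tfrac12\nu d\log_2t-Cd\ln m .$$
This holds without privacy and even if the horizon is known.

**Proof.** Let $v_\pm(\theta)=(R^2+\|\theta\mp R\mathbf e_1\|^2)^{1/2}$. Give every agent the loss $\frac\kappa2(xv_++x'v_-)$, where $x,x'$ are independent signs with means either $(\varsigma,0)$ or $(0,\varsigma)$. Then $F=\frac12\kappa\varsigma v_\pm$. An output whose first coordinate is zero or has the wrong sign has error at least $\frac12(\sqrt2-1)\kappa\varsigma R\ge\kappa\varsigma R/5$. If the two output laws are within $1/3$ in TV, this event has probability at least $1/3$ in one of the two cases.

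a) Take $\varsigma=1/(4\sqrt{mT})$. The relative entropy between the two data laws is at most $2\varsigma^2mT=1/8$. Pinsker's inequality gives $\mathrm{TV}\le1/4$.

b) Take $\varsigma=\min\{1,1/(3m\delta T)\}$. The streams can be coupled to differ in at most $\varsigma mT$ data-points on average. Changing these one at a time gives $\mathrm{TV}\le\delta\varsigma mT\le1/3$.

c) Let $x$ be uniform in $\mathbb B$. Agent 1 always observes $x$ and has loss $(1+\|\theta-x\|^2)^{1/2}$. All other losses vanish. For large $t$, error at most $t^{-\nu}$ forces $\|\theta-x\|^2\le3mt^{-\nu}$. Once all random choices are fixed, agent 2 has at most $2^{B(t)}$ possible outputs as $x$ varies. Its average success probability is thus at most $2^{B(t)}(3mt^{-\nu})^{d/2}$. By Fatou's lemma, this average is at least $1/3$ for large $t$. ∎

## 5 Conclusion

Stochastic rounding gives infinite-horizon LDP and an almost sure rate of $t^{-1/2}$, up to an arbitrarily small power of $\log t$, with $\Theta(\log t)$ bits. For a known horizon, the same order of communication attains the centralized minimax error.

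These are asymptotic results for fixed $d$ and $m$, and we report no experiments. The times from which the rates apply are very large. We do not bound local computation, and the list in Lemma 4 is not explicit. Unlike [1], the agents coordinate through spanning trees. A factor $O(d\ln(2d)\ln m)$ remains between our upper and lower bounds on the bit count.

## Appendix

Steps I and II prove Lemmas 3 and 4. Step III analyzes one run. Steps IV and V prove Theorems 1 and 2.

### Step I: Construct the search procedure

Set
$$\rho=\frac1{100n^2},\quad\Lambda=\frac n\rho,\quad\zeta=\frac1{1000n^3},\quad\xi=\frac{\rho\zeta}{nM},$$
$$\eta=\frac{\xi\zeta}8,\quad\mu=\frac{\eta\rho^2}\Lambda,\quad J=12n\lceil\log_2(1/\mu)\rceil .$$
Here $M$ is the least power of two with $M\ge128n^2J/(\rho\zeta)$. Since $J=O(n\log(nM))$, we have $M=n^{O(1)}$ and $J=O(n\log n)$.

The initial state is $K=\mathbb B_R\times[-V_0,3V_0]$, $u=3V_0$, $a=(0,2V_0)$. It satisfies (i).

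Consider an iteration whose state satisfies (i). Let $V$ be the extent of $K$ in the $y$-direction. Then $2\rho V\le G\le V$. Put $p^*=(\theta^*,u)$. The point $a+\rho(a-p^*)$ lies in $E_u$, where $\varphi\ge0$. The anchor is a convex combination of this point and $p^*$, with weight $\rho/(1+\rho)$ on $p^*$. Concavity of $\varphi$ gives
$$\varphi(a)\ge\frac{\rho G}{1+\rho}\ge\rho^2V.\tag{1}$$

For the rest of the iteration, use isotropic coordinates for $K$. Define
$$h(z)=\min\{\lambda\ge1/2:\ a+(z-a)/\lambda\in E_u\}.$$
This is the maximum of $1/2$ and the gauge of $E_u$ about $a$. By (i) and Lemma 1, $a+2\rho\mathbb B\subset E_u$. Hence $h$ is convex and $1/(2\rho)$-Lipschitz, $h(a)=1/2$, $E_u=\{h\le1\}$, and $h\le\Lambda$ on $\mathbb B$.

*Evaluating $h(z)$ within $\eta$ for $z\in\mathbb B$.* Write $p_\lambda=a+(z-a)/\lambda$. Let $\lambda_0\le1$ be the least $\lambda\ge1/2$ for which $p_\lambda$ lies in the known cylinder $\{\|\theta\|\le R,\ y\le u\}$. Put $\psi(\lambda)=\lambda\varphi(p_\lambda)$. Then
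$$h(z)=\min\{\lambda\in[\lambda_0,\Lambda]:\psi(\lambda)\ge0\},$$
and $\psi\le\Lambda G\le\Lambda V$ on this interval.

The quantity $\psi(\lambda)-\lambda\varphi(a)$ is a difference quotient of the concave function $\varphi$ with step $1/\lambda$, so it is nondecreasing in $\lambda$. By (1), $\psi$ increases with slope at least $\rho^2V$. Moreover $\psi(h(z))\ge0$, with equality if $h(z)>\lambda_0$. Therefore
$$|\psi(\lambda)|\le\eta\rho^2V\ \Longrightarrow\ |\lambda-h(z)|\le\eta.\tag{2}$$

To *test* $\lambda$ at scale $s$, make the query $(p_\lambda,s/\lambda)$ and multiply a numerical answer by $\lambda$. Start with $\mathcal I=[\lambda_0,\Lambda]$, $s=\Lambda V$ and a default sign $\chi_0=-1$. While $\mathcal I$ is longer than $\eta$, do the following at its midpoint $\lambda$.

1. Test $\lambda$ at scale $s$. If the result is a number of absolute value at most $s/4$, halve $s$. In that case, return $\lambda$ if now $s\le\eta\rho^2V$, and otherwise repeat this step.
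2. Let $\chi$ be the sign of the last result, reading FAR as $\chi_0$. Keep the lower half of $\mathcal I$ if $\chi=1$ and the upper half otherwise.
3. If $s$ was halved at this midpoint, set $\chi_0=-\chi$.

If the loop ends, return the midpoint of $\mathcal I$. Denote the returned value by $\hat h(z)$.

At the start of each pass, $h(z)\in\mathcal I$ and $\chi_0\psi\ge-s$ on $\mathcal I$. This holds initially, and it implies that FAR on the first test has true sign $\chi_0$. After a halving, $|\psi(\lambda)|$ is at most the new $s$, so FAR cannot follow. A number of absolute value above $s/4$ also has the true sign. Thus step 2 is correct. If $s$ was halved, monotonicity and $|\psi(\lambda)|\le s$ give $\chi\psi\le s$ on the retained half, so step 3 restores the invariant.

Together with (2), this proves $|\hat h(z)-h(z)|\le\eta$. Every test halves either $s$ or $\mathcal I$, so there are at most $2\lceil\log_2(1/\mu)\rceil$ tests. Every query has scale at least $\eta\rho^2V/\Lambda\ge\mu G$, which proves (ii).

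*One iteration.* Draw $\pi$ uniformly from $\{1,\dots,M\}^n$. Evaluate $\hat h$ at the $2n$ probes $\pm\mathbf e_k/20$.

(A) If all values are at most $1-\eta$, lower $u$ to the height of the centroid of $K$ and cut $K$ by $\{y\le u\}$. The new anchor is the point at distance $1/(40\sqrt n)$ from the centroid in the direction in which $y$ decreases fastest.

(B) Otherwise, let $z$ be the first probe with $\hat h(z)>1-\eta$, and put $z'=z+\xi\pi$. Evaluate $\hat h$ at $z'$ and at all $z'\pm\xi\mathbf e_k$, and set
$$D^\pm_k=\pm\big(\hat h(z'\pm\xi\mathbf e_k)-\hat h(z')\big)/\xi .$$
If $D_k^+-D_k^-\le\zeta$ for all $k$, cut $K$ by $\{p:\langle D^+,p\rangle\le\|D^+\|/10\}$. If not, keep the state.

This uses $n\log_2M$ digits and at most $4n+1$ evaluations, hence at most $J$ entries. Blanks fill the rest.

For arbitrary answers, $K$ remains a convex body, and both $K$ and $a$ remain in the initial body and in the current cylinder. All evaluation points lie in $\mathbb B\subset K$. Since $\lambda\ge1/2$, the procedure is always defined and its queries have $|y|\le3V_0+8V_0$.

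*The cuts preserve (i).* In case (A), the probes lie in $E_u$, and so does the centered ball of radius $1/(20\sqrt n)$. The new $E_u$ therefore contains the ball of radius $1/(40\sqrt n)$ about the new anchor. This radius is at least $2\rho(n+1)$, which gives (i).

Suppose a cut is made in case (B), and let $g\in\partial h(z')$. Each $g_k$ lies between the true backward and forward difference quotients. These are within $2\eta/\xi=\zeta/4$ of $D^-_k$ and $D^+_k$. Hence $\|g-D^+\|\le2\zeta\sqrt n$.

Since $\|z'-z\|\le\rho\zeta$, we have $h(z')\ge1-2\eta-\zeta/2\ge1-\zeta$. Every point of $K$ is within $n+2\le2n$ of $z'$. The subgradient inequality at $a$ gives $\|g\|\ge(1/2-\zeta)/(2n)$, and so $\|D^+\|\ge1/(5n)$. For $p\in E_u$, it gives $\langle g,p-z'\rangle\le\zeta$. Consequently
$$\langle D^+,p-z'\rangle\le\zeta+4\zeta n^{3/2}\le5\zeta n^2\le\|D^+\|/40 .$$
As $\|z'\|\le3/40$, the cut retains $E_u$, and (i) is preserved.

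*Proof of (iii).* Call $\pi$ unlucky if, for some probe $z$ and some $k$, the point $z'=z+\xi\pi$ satisfies
$$h(z'+\xi\mathbf e_k)-2h(z')+h(z'-\xi\mathbf e_k)>\xi\zeta/2 .$$
For any other draw, the test in (B) passes. These second differences are nonnegative. Their sum over $\pi_k=1,\dots,M$ telescopes to at most $\xi/\rho$. Markov's inequality and a union bound show that a draw is unlucky with probability at most $4n^2/(\rho\zeta M)\le1/(32J)$.

*Proof of (iv).* By Lemma 1, each cut retains at most a fraction $1-1/e+1/10<3/4$ of the volume. Mark the earlier state by primes. Shrinking $E_{u'}$ toward $(\theta^*,F^*)$ by the factor $G/G'$ gives a subset of $E_u$. Thus
$$(G/G')^n\operatorname{vol}E_{u'}\le\operatorname{vol}K\le(3/4)^k\operatorname{vol}K'\le(3/4)^k\rho^{-n}\operatorname{vol}E_{u'} .$$
This proves Lemma 3. ∎

### Step II: Control the accidents

Fix the data and all random choices except the array $U$. They determine a *scenario*. This is a map that assigns, to each sequence of fewer than $N$ round outcomes, the action due next: a digit, a blank, a postponement, or a query with its integers $Z^1,\dots,Z^m$. The scenario and $U$ determine all outcomes and accidents.

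A round has at most $20m+7$ outcomes. Hence the number $\mathcal N$ of scenarios satisfies $\ln\mathcal N\le2^{O(N\log m)}$.

First let the coefficients be independent and uniform on $[0,1)$, and fix a scenario. A nonzero integer combination of the coefficients of round $r$ is uniform modulo 1, given the past. Each of the at most $20m+2$ possible false matches thus has conditional probability at most $2m/P$. An accident has conditional probability at most $42m^2/P<1/32$. By the Azuma–Hoeffding inequality, a window of $k$ rounds has more than $k/16$ accidents with probability at most $e^{-k/512}$.

Now sample $\lceil N^8(\ln\mathcal N+2\ln N+1)\rceil$ independent arrays. Apply Hoeffding's inequality and take a union bound over all scenarios and at most $N^2$ windows. With positive probability, none of the empirical frequencies exceeds its mean by more than $N^{-4}$. Fix such a list. The root's index is independent of the scenario, so Lemma 4 follows. ∎

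### Step III: Analyze one run

Call a mean $Y^i$ in round $r$ *accurate* if $|Y^i-f_i(\theta)|\le q_r$.

**Lemma 5.** Consider a run with $\|\theta^*\|\le R$, $|F|\le V_0$ on $\mathbb B_R$, $|Z^i|\le20e^N$, and $q_{r'}\le e^{\gamma(r-r')}q_r$ for $r'\le r$. Let $\ell\ge1$ and $r_0+\ell\le r\le r_0+N$. Outside an event of probability at most $64Je^{-\ell/(16J)}+N^{-3}$, the following holds. If all means are accurate, then the $\ell$-delayed state after round $r$ comes from valid answers, and its gap satisfies
$$G\le16\rho^{-1}e^{4\gamma\ell}\max\{q_r/\mu,\ V_0e^{-\gamma(r-r_0)}\}.\tag{3}$$

**Proof.** We exclude the event that, for some $k\ge\ell$, the $k$ rounds ending at $r$ contain more than $k/16$ accidents or more than $k/(8J)$ unlucky draws. Draws in states that violate (i) are not counted.

The indicator $X$ of an unlucky draw in a round satisfies $\mathbb E[e^X\mid\text{past}]\le e^{1/(16J)}$. For a given $k$, the second possibility therefore has probability at most $e^{-k/(16J)}$. Adding the bound of Lemma 4 and summing over $k$, with $J\ge32$, gives the stated probability.

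Accurate means give $|\Delta Z/m-\varphi(p)|\le2\Delta=s/4$. So a numerical entry with $w=Z$ is valid. The true sum always matches, so FAR implies $|Z|>10m$ and hence $|\varphi(p)|>s$. Thus FAR is always valid.

Call an entry *dirty* if it, or an entry below it, has $w\ne Z$. Call it *clean* otherwise. Clean entries are valid and are never removed. If dirty entries are present, a round without an accident removes one. Any round adds at most one.

Suppose an entry pushed by round $r-\ell$ is dirty and still present after round $r$. Then the stack has contained dirty entries continuously for $k>\ell$ rounds, counted from the accident that began this period. At most $k/16$ of these rounds added a dirty entry, and at least $15k/16$ removed one. This is impossible. Hence the delayed state is the one defined by the clean entries after round $r-\ell$.

Let $r'\le r-\ell$ be the last round in which a wholly clean stack postponed a query. Put $r'=r_0$ if there is none. Let $G'$ be the gap at that time, and let $k=r-r'$. By Lemma 3, either
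$$G'\le8q_{r'}/\mu\le8e^{\gamma k}q_r/\mu,$$
or $k=r-r_0$ and $G'\le4V_0$. It remains to show that
$$G\le2\rho^{-1}e^{4\gamma\ell-\gamma k}G'.\tag{4}$$

For $k<4\ell$, this follows from $G\le G'$. Let $k\ge4\ell$, and consider the number of clean entries minus the number of dirty ones. In the rounds of $(r',r-\ell]$, it rises by one when there is no accident and falls by at most one otherwise. So at least $k-\ell-k/8\ge5k/8$ clean entries are added.

These entries contain at least $5k/(8J)-2$ whole iterations, of which at most $k/(8J)$ have unlucky draws. Hence there are at least $k/(2J)-2$ cuts. Lemma 3(iv) gives $G\le2\rho^{-1}e^{-k/(7nJ)}G'$. Since $\gamma\le1/(7nJ)$, this implies (4). ∎

### Step IV: Prove Theorem 1

Consider round $r$ of run $j$. Its query point is independent of its batch. Put $\sigma=\sigma(j)$, which is bounded by a polynomial in $\ln r$, and put
$$\varrho=\frac{r^{\epsilon/2}}{4\sqrt{b_r}}\le\frac{q_r}4 .$$
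The clipping bias is at most $\sigma^2/c^i_r$, which is at most $\varrho$ for large $r$. Bernstein's inequality, conditionally on the past, gives
$$\mathbb P(|Y^i-\mathbb EY^i|>\varrho)\le2\exp\Big(-\frac{r^\epsilon}{32\sigma^2+3r^{\epsilon/2}}\Big).$$
This is summable in $r$. Hence a.s. all means of all sufficiently late runs are accurate.

In the variant of Theorem 3(2), the Laplace noise exceeds $q_r/2$ in absolute value with probability at most $\exp(-r^{\epsilon/2}/2)$, which is also summable. The second clipping cannot increase the error once $c^i_r\ge\sigma$. So the same conclusion holds.

For large $j$, we have $\|\theta^*\|\le j$ and $|F|\le\sigma(j)\le V_0$ on $\mathbb B_j$. Also $N=3\cdot2^j\ge3r/4$, and
$$|Z^i|\le(11V_0+c^i_r)/q_r+1\le20e^N .$$
Thus Lemma 5 applies to all late outputs, with $\ell=\lceil32J\ln r\rceil$. The exceptional probabilities are $O(r^{-2})$, so a.s. (3) holds for all large $r$.

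For the run that supplies the output, $r-r_0\ge r/2$, and hence $V_0e^{-\gamma(r-r_0)}\le q_r$. Since $128\gamma J\le\epsilon/4$, we obtain
$$G=O\big(r^{3\epsilon/4}e^{-\gamma r/2}\big).$$
This output is held at times $t$ with $e^{\gamma r}\le t=O(e^{\gamma r})$. Its error is therefore $O(t^{-1/2}(\ln t)^{3\epsilon/4})$. Together with continuity of $F$, this proves a).

At most $1+\gamma^{-1}\ln t$ rounds have begun by time $t$, and each costs an agent $O(\log m)$ bits. The index for run $j$ costs $O(2^j\log m)$ bits and is sent after round $2^j$. All indices together thus cost $O(\log m)$ bits per elapsed round. Finally, $\gamma^{-1}=O(d(d+1/\epsilon)\ln(2d))$. This proves b). ∎

### Step V: Prove Theorem 2

Implicit constants here depend only on $d,m,d_l,\kappa,R$. For large $T$, the three stages fit in $T$ time steps.

*Stage a).* Clipping is inactive, $e^{\gamma N}=\Theta(T/\omega)$, and $q_N=O(\omega/\sqrt T)$. By Chebyshev's inequality, some mean is inaccurate with probability at most
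$$\sum_{r\le N}\frac{mV_0^2}{b_rq_r^2}\le\frac{mV_0^2}{\omega(1-e^{-\gamma})}=o(1).$$
For large $T$, $|Z^i|\le12V_0/q_N+1\le20e^N$, so Lemma 5 applies. Its exceptional probability is $o(1)$, and $e^{4\gamma\ell}=O(\sqrt\omega)$. With probability $1-o(1)$, the state therefore satisfies (i) and $G=O(\omega^{3/2}/\sqrt T)\le W$.

*Stage b).* There are $O(\omega^{3n})$ lattice points. By Hoeffding's inequality, each mean errs by more than $W/8$ with probability $e^{-\Omega(\omega^3)}$.

The integers $Z-w$ with $|w|\le10m$ are independent of $P'$ and have absolute value at most $T$. A nonzero one has at most $\log_2T$ prime divisors, while $P'$ is uniform among $\Omega(\ln^2T/\omega)$ primes. By a union bound, with probability $1-o(1)$ all means are within $W/8$, and a point is accepted exactly when $|Z|\le10m$. Assume that this happens.

Every lattice point with $|u-F(\theta)|\le W$ is then accepted, and every accepted point has $|u-F(\theta)|\le3W/2$. By convexity, $F\le F^*+3W$ on $S_1$.

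The set $(1-\tau)(\theta^*,F^*)+\tau E_u$ lies in $E_{F^*+\tau G}$. It contains a ball of radius $2\rho\tau$ in isotropic coordinates, and hence a whole lattice cell. All vertices of this cell are accepted. So $S_1$ has nonempty interior and contains a point with error at most $\tau W$. Consequently some $\theta^\circ\in S$ satisfies
$$F(\theta^\circ)-F^*\le4\tau W=o(T^{-1/2}).\tag{5}$$
For $\theta\in S$, we have $\theta+\tau A\mathbb B\subset S_1$. Convexity then gives
$$\|A\nabla F(\theta)\|\le3W/\tau.\tag{6}$$

*Stage c).* Condition on the success of the first two stages. Consider first the ideal recursion that uses $Z$ in place of $\bar Z$. In it,
$$\tilde g=\nabla F(\vartheta_k)+\phi+A^{-1}\upsilon .$$
The sampling error $\phi$ has conditional mean zero and $\mathbb E\|\phi\|^2\le\kappa^2/(mb)$. The rounding error $\upsilon$ has mean zero given the past and the batch, and $\|\upsilon\|^2\le dW^2$. Since $H^{-1}\preceq I/\alpha$ and $H^{-1}\preceq A^2/\beta$, (6) yields
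$$\mathbb E\|\tilde g\|^2_{H^{-1}}\le\frac{\kappa^2}{\alpha mb}+\frac{(9+d)W^2}{\beta\tau^2}.$$

The point $\vartheta_1$ is the projection of $0$ onto $S$, so $\|\vartheta_1-\theta^\circ\|\le\|\theta^\circ\|\le R$. Also $\|A^{-1}(\vartheta_1-\theta^\circ)\|\le2d$. Each step satisfies
$$\|\vartheta_{k+1}-\theta^\circ\|_H^2\le\|\vartheta_k-\theta^\circ\|_H^2-2\langle\tilde g,\vartheta_k-\theta^\circ\rangle+\|\tilde g\|_{H^{-1}}^2 .$$
Summing, taking expectations and using convexity gives
$$\begin{aligned}\mathbb EF(\theta_T)-F(\theta^\circ)&\le\frac{\alpha R^2+4\beta d^2}{2L}+\frac{\kappa^2}{2\alpha mb}+\frac{(9+d)W^2}{2\beta\tau^2}\\&=\frac{\kappa R}{\sqrt{mbL}}+O\Big(\frac W{\tau\sqrt L}\Big).\end{aligned}$$
Here $bL=(1-o(1))T$ and $W/(\tau\sqrt L)\le1/(\omega\sqrt T)$. With (5), this is the claimed bound for the ideal recursion.

By (6), $\|Z\|_\infty\le m(3/\tau+1+R\|\phi\|/W)$. By Chebyshev's inequality, this reaches $P'/2$ at some step with probability $O(L\omega^8/\ln^4T)=o(1)$. Otherwise $\bar Z=Z$ throughout, and the real and ideal recursions coincide.

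Let $\Omega_T$ be the event that they coincide and that the first two stages succeed. The error is nonnegative, so restricting the expectation to $\Omega_T$ preserves the bound.

Stage a) costs at most $C\gamma^{-1}\ln m\ln T+Cm^3$ bits per agent. Stages b) and c) cost $O((\omega^{3n}+dL)\omega)=o(\ln T)$ bits. This proves Theorem 2. ∎

## References

[1] Z. Zhang, C. Kui, Q. Ma, D. Wu. Local differential privacy via dynamic quantization in distributed online stochastic optimization. arXiv:2605.29845, 2026.

[2] Y. Wang, T. Başar. Quantization enabled privacy protection in decentralized stochastic optimization. *IEEE Trans. Autom. Control*, 2023.

[3] L. Liu, Y. Kawano, M. Cao. Design of stochastic quantizers for privacy preservation. arXiv:2403.03048.

[4] Z. Chen, Y. Wang. Locally differentially private gradient tracking for distributed online learning over directed graphs. *IEEE Trans. Autom. Control*, 2025.

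[5] J. Chen, J. Wang, J.-F. Zhang. Differentially private distributed nonconvex stochastic optimization with quantized communication. arXiv:2403.18254.

[6] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. arXiv:2106.09779.

[7] C. Gao, A. Lowy, X. Zhou, S. J. Wright. Private heterogeneous federated learning without a trusted server revisited. arXiv:2407.09690.

[8] S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.

[9] S. Salgia, Q. Zhao, T. Gabay, K. Cohen. A communication-efficient adaptive algorithm for federated learning under cumulative regret. *IEEE Trans. Signal Process.*, 2024.

[10] J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[11] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

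[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

[13] M. Braverman, G. Kol, S. Moran, R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

[14] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[15] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[16] N. Harms, A. Riazanov. Better boosting of communication oracles, or not. arXiv:2410.00838.

[17] I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.

[18] R. Kannan, L. Lovász, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[19] D. Bertsimas, S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

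[20] Y. Lu, C. De Sa. Moniqua: modulo quantized communication in decentralized SGD. *ICML*, 2020.

[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] R. F. Barber, J. C. Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.
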